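# The Price of Simple Platoons: Scaling Laws for Random Trips on the Euclidean Plane

Claude

*Autonomous unpublished manuscript*

## Abstract

Small platoons with few changes of partner are easy to operate, but they give up some fuel savings. We determine how much they give up when $n$ trucks travel freely in the plane between independent uniform points of the unit square. The loss of a plan is its cost above the ideal in which every truck platoons along its entire straight route. For 2-truck platoons and a fixed maximum of $M$ platoons per trip, we prove that the optimal loss is
$$n^{\frac12+\frac1{3\cdot 2^M-2}+o(1)}$$
with high probability. Without a limit on $M$, a parity obstruction keeps the expected loss of 2-truck platoons at $\Theta(\sqrt n)$. Both laws also hold under time windows with a fixed positive flexibility and bounded, independent, identically distributed departure times. Platoons of three trucks remove the obstruction: without deadlines and without a limit on $M$, their expected loss is $O(\log^6 n)$.

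## 1 Introduction

Trucks save fuel by driving together in a platoon, but every platoon ties the routes and schedules of its members to each other. An operator will therefore want to limit both the number $N$ of trucks per platoon and the number $M$ of platoons per trip. The value of platooning depends on what these limits cost.

Bhoopalam et al. (2020) study this question by comparing the settings $(N,M)=(2,1)$, $(2,\infty)$ and $(3,\infty)$. In their experiments on the Dutch highway network, simple pairs obtain most of the savings, changes of partner add little, and a third truck adds somewhat more. They also solve the routing problem of a single pair on the Euclidean plane. Their comparison uses 30 trucks, and it leaves open how the settings behave as more trucks are equipped.

In this paper, we answer this question on the Euclidean plane for uniformly random trips. We measure a plan by its *loss*, the part of the ideal savings that it misses. The ideal savings are of order $n$, and every setting obtains them up to a vanishing fraction. The rates, however, are very different, as Table 1 shows.

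| Setting $(N,M)$ | Optimal loss | Trucks needed to miss only a fraction $\delta$ of the ideal savings |
|---|---|---|
| $(N,1)$, any $N\ge2$ | $n^{3/4}$ | $\delta^{-4}$ |
| $(2,2)$ | $n^{3/5}$ | $\delta^{-5/2}$ |
| $(2,3)$ | $n^{6/11}$ | $\delta^{-11/5}$ |
| $(2,4)$ | $n^{12/23}$ | $\delta^{-23/11}$ |
| $(2,\infty)$ | $n^{1/2}$ | $\delta^{-2}$ |
| $(3,\infty)$ | $O(\log^6 n)$ | at most $\delta^{-1}$ |

*Table 1: Uniform random trips without deadlines; exponents are given up to $o(1)$*

We make three contributions. First, we find the exact exponent of the loss in setting $(2,M)$ for every fixed $M$. The lower bound covers all plans, with arbitrary detours and arbitrary dependencies between platoons. Second, we show that the two limits are complementary. Relaxing $N$ alone does not change the order of the loss, and relaxing $M$ alone cannot bring it below order $\sqrt n$. Relaxing both makes it polylogarithmic when there are no deadlines. Third, we show that any fixed positive time flexibility preserves the laws for pairs.

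Section 2 discusses earlier work, and Section 3 gives the model and the theorems. Section 4 proves the lower bounds. Sections 5 and 6 construct plans with 2-truck and 3-truck platoons, and Section 7 concludes.

## 2 Related literature

Bhoopalam et al. (2018) survey platoon planning. Most theoretical work concerns computation. Larsson et al. (2015) prove that platoon routing is NP-hard, Xu et al. (2022) optimize a single pair under deadlines, and Bhoopalam et al. (2020) solve setting $(2,1)$ in polynomial time. We take the cost structure and the $(N,M)$ notation from the last of these papers. We also use its observation that any group of two or more trucks can be divided into platoons of sizes two and three.

The effect of truck density has been studied by simulation, for example by Van de Hoef et al. (2015). For ride sharing, Tachet et al. (2017) give a scaling law for the fraction of trips that can be shared.

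Our analysis belongs to the theory of random Euclidean optimization that began with Beardwood et al. (1959). The closest result in spirit is that of Aldous and Kendall (2008), who construct cheap planar networks whose routes have nearly logarithmic excess length on average. Their routes need no partners, so neither parity nor a limit on changes of partner arises.

We borrow several tools. The parity argument is that of $T$-joins (Edmonds and Johnson 1973). Counting alternating cycles is familiar from genome rearrangement (Bafna and Pevzner 1996). Our constructions use well-separated pairs (Callahan and Kosaraju 1995), portals in the manner of Arora (1998), and the matching theorem of Leighton and Shor (1989).

To our knowledge, no earlier study determines how the optimal loss on random planar trips depends on $N$ and $M$.

## 3 Problem definition and properties

### 3.1 Problem definition

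The origins $o_k$ and destinations $d_k$ of $n$ trucks are independent and uniform in $[0,1]^2$. A *plan* gives each truck a polygonal route from $o_k$ to $d_k$, divided into legs. Each leg is driven either alone or in a platoon.

A *platoon* is a set of at least two trucks that drive a common leg together, from a meeting point to a split point. Any change of composition starts a new platoon. In setting $(N,M)$, a platoon has at most $N$ trucks and a truck is in at most $M$ platoons. Trucks drive at unit speed and may wait anywhere, and a plan must admit a time schedule. There are no deadlines unless we say otherwise.

A unit of distance costs a truck $1$ when it drives alone and $\rho$ in a platoon, where $\rho\in(0,1)$ is fixed. The *loss* of a plan is its cost minus $\rho\sum_k|d_k-o_k|$. Let $L_n(N,M)$ be the infimum of the loss in setting $(N,M)$, and put
$$\gamma_M=\frac12+\frac1{3\cdot2^M-2}.$$

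**Theorem 1** *Fix $M\ge1$. Then $\mathbb E L_n(2,M)=O(n^{\gamma_M}\log^3n)$. For every $\gamma<\gamma_M$, we have $L_n(2,M)>n^\gamma$ with probability tending to one.*

**Theorem 2** *The expected loss satisfies*

*(a) $\mathbb E L_n(N,1)=\Theta(n^{3/4})$ for every $N\ge2$;*

*(b) $\mathbb E L_n(2,\infty)=\Theta(n^{1/2})$;*

*(c) $\mathbb E L_n(3,\infty)=O(\log^6n)$.*

**Theorem 3** *Let the earliest departure times $a_k$ be independent and identically distributed on a bounded interval, independently of the locations. Require truck $k$ to arrive by $a_k+|d_k-o_k|+f$, where $f>0$ is fixed. Then Theorem 1 and parts (a) and (b) of Theorem 2 remain true.*

Implied constants may depend on $\rho$, $M$ and the time window parameters. Auxiliary notation is local to each section.

### 3.2 Basic properties

Let $u_k$ be the unit vector from $o_k$ towards $d_k$. Let $\sigma_k$ be the distance that truck $k$ drives alone, and let $\tau$ be the unit tangent of its route. Integrating along the route, define
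$$W_k=\sigma_k+\int|\tau-u_k|^2\,ds .$$

**Property 1** *The loss of a plan is $\Theta(\sum_kW_k)$.*

Proof. Truck $k$ contributes $(1-\rho)\sigma_k$ plus $\rho$ times its detour. The detour equals $\int(1-\tau\cdot u_k)\,ds=\frac12\int|\tau-u_k|^2ds$. □

**Property 2** *Any $m$ points in a fixed bounded subset of $\mathbb R^d$, $d\ge2$, can be paired at total distance $O(m^{1-1/d})$, with at most one point left over.*

Proof. This is classical. Among $i$ points, some two are at distance $O(i^{-1/d})$. Pair them and repeat. □

**Property 3** *The graph of a piecewise linear function $y(x)$ is longer than its chord by at most $\frac12\int(y'-m)^2dx$, where $m$ is the slope of the chord.*

Proof. Expand $v\mapsto\sqrt{1+v^2}$ around $m$. The linear term integrates to zero, and the second derivative is at most one. □

## 4 Lower bounds

No argument in this section uses time schedules, so all bounds also hold with time windows.

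### 4.1 Chains and parity

We call the $2n$ origins and destinations *ends*. An end $e$ has a position $p_e$ and the direction $u_e$ of its truck.

Take a plan with $N=2$ and mark each platoon as *retained* or *dropped*. Deleting the retained platoons from the routes leaves pieces that we call *gaps*. A gap may be a single point.

Form a graph whose edges are the gaps. Its vertices are the ends, together with a meeting vertex and a split vertex for each retained platoon. Ends have degree one and all other vertices have degree two. The graph therefore consists of cycles and $n$ paths, which we call *chains*. The chains define a perfect matching of the ends. If all platoons are dropped, this matching pairs each origin with its own destination.

**Lemma 1** *Suppose that dropping $k$ more platoons changes the matching $\pi$ into $\pi'$. Then $\pi'$ is determined by $\pi$ and at most $k$ of the pairs of $\pi'$.*

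Proof. Dropping one platoon affects at most two components of the graph, so it replaces at most two pairs. The union of $\pi$ and the current matching consists of alternating cycles, initially $n$ cycles of length two. Replacing two pairs changes their number by at most one. Hence $\pi\cup\pi'$ has at least $n-k$ cycles.

Omit one pair of $\pi'$ from each cycle. At most $k$ pairs of $\pi'$ remain. They form paths with $\pi$, and the omitted pairs join the endpoints of these paths. □

**Proof of the lower bounds in Theorem 2.** For (b), retain all platoons. Every gap is then driven alone. So $\sum_k\sigma_k$ is at least half the sum, over all ends, of the distance to the nearest other end. Each such distance has expectation $\Omega(n^{-1/2})$.

For (a), let $\eta_k$ be the minimum of $|d_k-o_k|$ and of $|o_i-o_k|+|d_i-d_k|$ over $i\ne k$. We have $\mathbb P(\eta_k\le x)=O(x^2+nx^4)$, so $\mathbb E\eta_k=\Omega(n^{-1/4})$. If truck $k$ joins no platoon, then $\eta_k\le\sigma_k$. If it shares its only platoon with truck $i$, then $\eta_k\le\sigma_k+\sigma_i$. Ordering each platoon cyclically gives $\sum_k\eta_k\le2\sum_k\sigma_k$. □

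### 4.2 The geometry of a cheap plan

We turn to Theorem 1. The idea is to drop the platoons from short to long. The ends of a chain must agree ever more precisely in direction, while each dropped platoon offers only a limited choice of new pairs. If the loss is too small, this gives too short a description of a random instance.

Fix $\gamma\in(1/2,\gamma_M)$ and a large integer $J$. Put
$$\Lambda=n^\gamma,\qquad \varepsilon=\Lambda/n,\qquad \kappa=n\varepsilon^2\ge1,\qquad \zeta=\varepsilon^{-1/J},\qquad R=\log n .$$
For $0\le j\le J$, put
$$s_j=\varepsilon\zeta^j,\qquad \phi_j=\sqrt{\varepsilon/s_j},\qquad y_j=\log(\Lambda s_j).$$
Thus $\log\kappa=y_0\le\dots\le y_J=\log\Lambda$ and $\phi_j^2=\kappa e^{-y_j}$.

Call a $(2,M)$ plan *cheap* if $\sum_kW_k\le\Lambda$. Since $\gamma$ is arbitrary, Property 1 shows that it suffices to rule out cheap plans with probability tending to one.

The *level* of a platoon is the largest $j$ such that its length is at least $s_j$, or $0$ if there is none. The level of a chain is the least level of a retained platoon with a vertex on it, or $J$ if there is none. We drop the platoons one at a time in order of increasing level. A moment of this process is at *stage* $j$ if all dropped platoons have level at most $j$ and all retained platoons have level at least $j$.

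A chain is *good* if it has at most $R$ gaps and every truck on it has $W_k\le R\varepsilon$. Otherwise it is *bad*. Each truck has at most $M+1$ gaps, so a cheap plan has $O(n/R)$ bad chains at any moment.

Write $\wedge$ for the determinant of two vectors. An ordered pair $(e,e')$ of distinct ends is *$(j,\lambda)$-close* if
$$|p_{e'}-p_e|\le\lambda s_j,\qquad |(p_{e'}-p_e)\wedge u_e|\le\lambda s_j\phi_j,\qquad |u_e-u_{e'}|\le\lambda\phi_j .$$

**Lemma 2** *The directions of the trucks on a good chain of level $i$ differ by at most $2R^{3/2}\phi_i$. At stage $j$, and for large $n$, the ends of a good chain are $(j,\zeta^2)$-close.*

Proof. Consider a retained platoon of level $l\ge i$ with a vertex on the chain. Both its trucks $k,k'$ are on the chain. If $l\ge1$, integrate
$$|u_k-u_{k'}|^2\le2|\tau-u_k|^2+2|\tau-u_{k'}|^2$$
over the platoon's leg. This gives $|u_k-u_{k'}|\le2\sqrt R\,\phi_l$. For $l=0$ the same bound is trivial. Summing along the chain proves the first statement.

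At stage $j<J$, a dropped platoon has length at most $\zeta s_j$. On a good chain this also holds for $j=J$, because each route has length at most $\sqrt2+R\varepsilon\le\zeta$. A gap therefore has length at most $R\varepsilon+M\zeta s_j$. The chain is a curve of length $\ell=O(R^2\zeta s_j)$ between its ends $e$ and $e'$.

On a gap of truck $k$, we have $|\tau\wedge u_e|\le|\tau-u_k|+|u_k-u_e|$. The chain has level at least $j$, so the Cauchy–Schwarz inequality gives
$$|(p_{e'}-p_e)\wedge u_e|\le\sqrt{\ell R^2\varepsilon}+2\ell R^{3/2}\phi_j=O(R^4\zeta s_j\phi_j).$$
Finally, $R^4=o(\zeta)$. □

We call an instance *typical* if the following hold for all $i,j$.

- **(T1)** At most $\zeta^7n\Lambda s_j$ ordered pairs are $(j,3\zeta^2)$-close.
- **(T2)** For at most $\zeta n^2\phi_i\phi_j$ ordered pairs $(e,e')$, the line through $p_e$ and $p_{e'}$ is within angle $\phi_i$ of $\pm u_e$ and within angle $\phi_j$ of $\pm u_{e'}$.

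The position of an end is uniform, and given its position, its direction has bounded density. For ends of different trucks, the two events therefore have probabilities $O(\zeta^6\varepsilon s_j)$ and $O(\phi_i\phi_j)$. The $2n$ ordered pairs within a single truck are absorbed, since $\Lambda s_j\ge1$ and $n\phi_i\phi_j\ge1$. By Markov's inequality, the instance is typical with probability tending to one.

### 4.3 Counting instances

At a given moment, let $D$ be the sum of $y_{\mathrm{level}}$ over the dropped platoons. Let $S$ be the same sum over the chains.

**Lemma 3** *There is a constant $C$, depending only on $M$, such that the following holds with probability tending to one. Every cheap plan satisfies*
$$S\le3n\log\kappa+2D+Cn\log\zeta \tag{1}$$
*at every moment. Once all its platoons are dropped, it also satisfies*
$$3n\log\Lambda\le3n\log\kappa+2D+Cn\log\zeta . \tag{2}$$

Proof. Condition on the unordered set $X$ of the $2n$ positions. Up to the names of the trucks, the instance is a uniformly random oriented perfect matching of $X$. There are $(2n)!/n!\ge n^n$ of these.

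The *profile* of a moment consists of its stage $j$, the numbers $k_0,\dots,k_j$ of dropped platoons of each level, and the numbers of chains of each level. There are $n^{O(J)}$ profiles, and each determines $D$ and $S$.

Fix a profile. We count the typical instances on $X$ that have a cheap plan with a moment of this profile. We reveal information in steps and bound the number of options in each step, given the earlier ones. We suppress factors $(\log n)^{O_{M,J}(n)}$, whose product is at most $\zeta^n$ for large $n$.

Divide the circle into $\lceil2\pi/\phi_i\rceil$ equal *$i$-arcs*. We first reveal the $0$-arc of every direction $u_e$, which has $7^{2n}$ options. We then alternate between two operations.

*Revealing pairs.* Suppose that all $i$-arcs are known, and that we wish to reveal at most $k$ pairs of a matching at stage $i$. Fix one typical reference instance that is consistent with the information so far. Its directions differ by at most $\phi_i$ from those of any other consistent instance. By Lemma 2, the pairs of good chains are therefore $(i,3\zeta^2)$-close in the reference instance.

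By (T1), these pairs lie on a known list of at most $nB$ pairs, where $B=\zeta^7e^{y_i}\ge1$. They have at most
$$\sum_{m\le k}\frac{(nB)^m}{m!}\le e^nB^k$$
options. The pairs of bad chains have $n^{O(n/R)}=e^{O(n)}$ options. We use this operation with $i=0$ and $k=n$ to reveal the initial matching. By Lemma 1, we can use it with $k=k_i$ to update the matching over stage $i$.

*Refining directions.* Between stages $i-1$ and $i$, every chain has level at least $i$. We reveal which chains are bad and the $i$-arcs of their ends, which has $e^{O(n)}$ options. For a good chain, the $i$-arc of one end has $O(\phi_{i-1}/\phi_i)$ options. By Lemma 2, that of the other end then has $O(R^{3/2})$ options. This operation thus contributes a factor $(\phi_{i-1}/\phi_i)^n$.

There are at most $Mn/2$ platoons. In total, the current matching and all $j$-arcs have at most
$$\zeta^{O(n)}\kappa^ne^D\phi_j^{-n} \tag{3}$$
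options. Here and below, the constant in the exponent depends only on $M$.

*Proof of (2).* If all platoons are dropped, take $j=J$. The matching now determines the instance up to $2^n$ orientations. Since $\phi_J^2=\kappa/\Lambda$ and $n=\Lambda^2/\kappa$, the instances we count form a fraction at most
$$\zeta^{O(n)}e^D(\kappa/\Lambda)^{3n/2}$$
of all instances on $X$. If (2) fails and $C$ is large, this is at most $\zeta^{-n}$.

*Proof of (1).* After (3), reveal the level of each chain, and refine the arcs of its two ends to that level as above. Let $\phi(e)=\phi_i$ if the chain of $e$ has level $i$, and put
$$\Phi=\prod_e\phi(e)=\kappa^ne^{-S}.$$
The number of options so far is at most $\zeta^{O(n)}\kappa^ne^D\Phi^{-1/2}$.

Fix a consistent typical reference instance again. Call $\{e,e'\}$ *compatible* if the line through them is within angle $\phi(e)$ of $\pm u_e$ and within angle $\phi(e')$ of $\pm u_{e'}$ in that instance. Every origin–destination pair of every consistent instance is compatible.

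Give a compatible pair the weight $1/(\phi(e)\phi(e'))$. By (T2), the total weight is $Z\le(J+1)^2\zeta n^2$. The product of the weights in any perfect matching is $1/\Phi$. Hence there are at most $\Phi Z^n/n!$ perfect matchings of compatible pairs. The instances we count therefore form a fraction at most
$$\zeta^{O(n)}\kappa^ne^D\Phi^{1/2}=\zeta^{O(n)}\kappa^{3n/2}e^{D-S/2}.$$
If (1) fails and $C$ is large, this is at most $\zeta^{-n}$.

A union bound over the profiles completes the proof. □

**Proof of the lower bound in Theorem 1.** Suppose that a cheap plan satisfies (1) and (2). List the values $y_{\mathrm{level}}$ of its platoons in increasing order, and append copies of $\log\Lambda$ until the list has $M\lceil n/2\rceil$ entries. Cut the list into $M$ equal consecutive blocks, with averages $Y_1,\dots,Y_M$. Put
$$F_t=3\log\kappa+Y_1+\dots+Y_t .$$

Drop the platoons of the first $t<M$ blocks. Then $2D\le n(Y_1+\dots+Y_t)+O(\log n)$. A retained platoon has two vertices, so it determines the level of at most two chains. Chains without such vertices have the largest possible value, $\log\Lambda$. It follows that $S\ge nY_{t+1}-O(\log n)$.

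Inequality (1) now gives $Y_{t+1}\le F_t+O(\log\zeta)$, that is,
$$F_{t+1}\le2F_t+O(\log\zeta).$$
Hence $F_{M-1}\le3\cdot2^{M-1}\log\kappa+O(\log\zeta)$. By (2) and $Y_M\le\log\Lambda$,
$$2\log\Lambda\le F_{M-1}+O(\log\zeta).$$
Dividing by $\log n$, we obtain
$$2\gamma\le3\cdot2^{M-1}(2\gamma-1)+O(1/J).$$
This is equivalent to $\gamma\ge\gamma_M-O(1/J)$, with a constant independent of $J$. For large $J$, it contradicts $\gamma<\gamma_M$. □

## 5 Plans with 2-truck platoons

### 5.1 Reduction to corridors

A *corridor* consists of two unit squares $A$ and $B$, of any orientation, centered at $(-c,0)$ and $(c,0)$. Here $c\ge2$ is bounded by a constant. Its trips form a Poisson process of constant intensity $\nu$ on $A\times B$.

**Lemma 4** *Let $1/2\le\gamma\le1$ and $b\ge0$. Suppose that, for large $\nu$, corridors have $(2,M)$ plans with routes of bounded length and expected loss $O(\nu^\gamma\log^b\nu)$. Then $\mathbb EL_n(2,M)=O(n^\gamma\log^bn)$.*

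Proof. First let the number of trucks be Poisson with mean $n$. For each trip, take the largest dyadic side $\ell$ for which the squares containing its two ends have centers at least $4\ell$ apart. These centers are at most $10\ell$ apart.

This partitions the trips into products of two squares, with $O(\ell^{-2})$ products of side $\ell$. After scaling and rotation, each is a corridor with $\nu=n\ell^4$. If $\nu$ is bounded, the trucks drive alone, at expected loss $O(\nu)=O(\nu^\gamma)$. The total expected loss is
$$O\Big(\sum_\ell\ell^{-2}\cdot\ell\cdot(n\ell^4)^\gamma\log^bn\Big)=O(n^\gamma\log^bn).$$

To obtain exactly $n$ trucks, we add or delete $O(\sqrt n)$ trucks in expectation. Added trucks drive alone, and so do the partners of deleted trucks on the legs concerned. Each change costs $O(1)$. □

For $M=1$, apply Property 2 to the points $(o_k,d_k)\in\mathbb R^4$ of a corridor. In a pair $i,k$, truck $k$ drives to $o_i$, platoons to $d_i$, and continues alone. The loss is $O(|o_i-o_k|+|d_i-d_k|)$. This proves the upper bounds in Theorem 2(a) and in Theorem 1 for $M=1$.

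For $M\ge2$, let $(0,z_k)$ be the point where the straight route of truck $k$ crosses $x=0$, so $|z_k|\le1$. We give each truck a *target* $H$ on this line and plan the two halves of its trip separately. We describe the first half. The second half is planned in the same way, mirrored and with time reversed.

Until the final drive to $x=0$, all positions lie in a bounded part of $\{x\le-1\}$. A move from $P$ to $P'$ adds $|PP'|+|P'H|-|PH|$ to the detour. Suppose that it advances by $\Delta>0$ in $x$, and that the slopes of $PP'$ and $PH$ differ by $\alpha$. Property 3 then gives
$$|PP'|+|P'H|-|PH|=O(\alpha^2\Delta). \tag{4}$$
A move driven alone contributes at most twice its length to the loss. Our plans proceed in rounds, so they can be scheduled.

### 5.2 Any number of platoons per trip

**Proof of the upper bound in Theorem 2(b).** Suppose that the corridor has $m$ trucks, where we may assume that $m$ is large. Use the targets $(0,z_k)$. Pair the origins by Property 2 and let one truck of each pair drive to the other. A leftover truck drives alone to its target. This costs $O(\sqrt m)$.

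We perform one round for each $s=2^im^{-1/2}\le1/16$, with $i=0,1,\dots$. Put $w=(s/m)^{1/3}\le s$. Each pair drives to a point of the grid $s\mathbb Z\times w\mathbb Z$ that is between $s$ and $2s$ further to the right. We choose this point within vertical distance $w$ of the line from the pair to the target of its first member. At each grid point, we sort the even number of arriving trucks by $z_k$ and pair them consecutively.

The total advance is at most $1/4$, so the trucks stay in a bounded part of $\{x\le-1\}$. A round uses $O(1/(sw))$ grid points. After the round, the sum of $|z_k-z_{k'}|$ over all pairs is therefore $O(1/(sw))$.

The first round costs $O(ms)=O(\sqrt m)$. By (4), each later round costs
$$O\Big(\frac{mw^2}{s}+s\cdot\frac1{sw}\Big)=O\big((m/s)^{1/3}\big).$$
These costs sum to $O(\sqrt m)$.

Finally, each pair drives to the target of its first member, and the second member continues alone to its own target. This costs $O(1/(sw))=O(m^{1/3})$, where $s$ and $w$ belong to the last round. Since $\mathbb E\sqrt m\le\sqrt\nu$, Lemma 4 applies. □

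### 5.3 At most $M$ platoons per trip

Let $M\ge2$ and $r=M-2$. In each of $r$ rounds, half of the pairs will drive to another pair and exchange partners there. A truck moves in a given round on one half of its trip at most. This is how we respect the limit $M$ for every truck. Put
$$\Lambda=\nu^{\gamma_M},\qquad\varepsilon=\Lambda/\nu,\qquad\kappa=\nu\varepsilon^2,$$
so that $\Lambda=\kappa^{3\cdot2^r}$. Let $\omega$ be $\sqrt\varepsilon$ rounded down to a power of two. Let $G$ be a sufficiently large constant times $\log\nu$. The next two lemmas are proved in Appendix A.

**Lemma 5** *For each power of two $h\in[\sqrt\varepsilon,1]$, there are powers of two $s_j,w_j$ $(0\le j\le r)$ and $\phi_1,\dots,\phi_{r+1}$ such that*

*(i) $w_j\le s_j\le\omega$, $w_0=s_0$, and $h\ge\phi_1\ge\dots\ge\phi_{r+1}=\omega$;*

*(ii) $s_0=O(\varepsilon/h)$, and $w_j^2/s_j+\phi_j^2s_j=O(\varepsilon/h)$ for $1\le j\le r$;*

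*(iii) $\nu hs_0w_0\phi_1=\Omega(1)$, and $\nu hs_jw_j\phi_{j+1}^2/\phi_j=\Omega(1)$ for $1\le j\le r$.*

**Lemma 6** *Let $\mathcal P,\mathcal P'$ be Poisson processes on $[0,a]^2$ with the same constant intensity $\mu=\Omega(1)$, where $\mu a^2=O(\nu)$. There is a partial matching in which every pair $\xi\in\mathcal P$, $\xi'\in\mathcal P'$ satisfies*
$$G\le\xi_1'-\xi_1\le3G,\qquad|\xi_2'-\xi_2|\le G .$$
*The expected number of unmatched points is $O(G/a)\cdot\mu a^2$.*

**Proof of the upper bound in Theorem 1.** The target of truck $k$ is the center of the dyadic interval of length $\omega$ on $x=0$ that contains $z_k$. There are $O(1/\omega)$ targets. By Property 3, routing all trucks through them costs $O(\nu\omega^2)=O(\Lambda)$ in expectation.

Each truck draws independent fair bits $c_0,\dots,c_r$. On the second half of its trip, it uses the complementary bits.

*Step 1: Cubes.* Describe a trip by $(x,p,z,x_d)$, where $(x,px)$ is the origin, $z$ is the crossing height, and $x_d$ is the first coordinate of the destination. The second coordinate of the destination is $z+(px-z)x_d/x$. The Jacobian is therefore $x_d-x$, and the trips have intensity $\nu(x_d-x)$ on a smooth image $\mathcal D$ of $A\times B$.

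Take the maximal dyadic cubes in $\mathcal D$ among those of side $h\in[\sqrt\varepsilon,1]$. Such a cube lies within $O(h)$ of the boundary of $\mathcal D$, and this neighborhood has volume $O(h)$. Hence there are $O(h^{-3})$ cubes of side $h$, and the uncovered volume is $O(\omega)$.

We treat each cube separately, with the numbers from Lemma 5. In a cube, the points $(x,p,z)$ form a Poisson process of intensity $\nu hg(x)$, where $g=\Theta(1)$. In particular, $z$ is uniform and independent of the origin. The *$j$-label* of a truck is the dyadic interval of length $\phi_j$ that contains $z$.

*Step 2: Matching within a cube.* Consider two Poisson processes of positions $(x,p)$ in the cube's range, each of intensity $\lambda g(x)$, where $\lambda s_jw_j=\Omega(1)$ and $\lambda=O(\nu)$. Given a bounded number $\bar z$, let $q=p-\bar z/x$. This is the slope of the line from the position to $(0,\bar z)$.

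Map a position to $(\chi(x),\,q\bmod h)$, where $\chi$ is the increasing map onto $[0,h]$ whose derivative is proportional to $g$. For fixed $x$, the second coordinate is uniform. Both processes thus have constant intensity $\Theta(\lambda)$ on $[0,h]^2$. Divide the two coordinates by $s_j$ and $w_j$, tile the result with squares of side $h/s_j$, and apply Lemma 6 in each square.

Discard the pairs whose values of $q$ are within $Gw_j$ only modulo $h$. In such a pair, the values of $p$ differ by at least $h-O(Gs_j)$. Both are then within $O(Gs_j)$ of an endpoint of the range of $p$.

We call the result a *$j$-matching towards $\bar z$*. Its pairs satisfy
$$x'-x=\Theta(Gs_j),\qquad|q'-q|\le Gw_j . \tag{5}$$
The expected number of unmatched points is $O(Gs_j/h)=O(G\omega/h)$ times the expected number of points.

*Step 3: The rounds.* We allow fictitious trucks, called *dummies*. A *$j$-couple* is an ordered pair of real or dummy trucks with the same position, the same $j$-label, and the same bits $c_j,\dots,c_r$. It also carries a word in $\{1,2\}^{j-1}$. Its *class* consists of this label, these bits, and this word. For $j\le r$, its *type* is the ordered pair of the $(j+1)$-labels of its members.

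In round $0$, group the trucks by $1$-label and by $c_1,\dots,c_r$. Within each group, take a $0$-matching towards $0$ from the trucks with $c_0=0$ to those with $c_0=1$. We call the former *movers* and the latter *stayers*. Each matched mover drives alone to its stayer. Each unmatched stayer receives a dummy with the same label and later bits. This creates the $1$-couples.

In round $j=1,\dots,r$, consider every two classes that differ only in $c_j$. Let $\bar z$ be the center of their common $j$-label. For each type, do the following.

1. Take a $j$-matching towards $\bar z$ from the couples with $c_j=0$ (movers) to those with $c_j=1$ (stayers).
2. Let each matched mover drive as a platoon to its stayer. Give each unmatched stayer a dummy couple with the same type and later bits.
3. At each stayer, for $i=1,2$, join the $i$th members of the two couples into a $(j+1)$-couple. Extend its word by $i$.

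In every round, unmatched movers stay where they are and leave the process. A dummy created in round $j$ draws its value of $z$ independently and uniformly from its $(j+1)$-label.

To justify these matchings, we show by induction that the positions in each class of $j$-couples form a Poisson process of intensity
$$2^{-r-1}\nu h\phi_j\,g(x). \tag{6}$$
For $j=1$, these positions are the origins of the stayers in one group. The movers of that group have the same intensity, so round $0$ is justified by Lemma 5(iii).

The rounds before round $j$ use only the $j$-labels of the values $z$. Given their outcome, the $(j+1)$-labels of the members of the $j$-couples are therefore independent and uniform within their $j$-labels. Each type is thus an independent thinning of its class, with probability $(\phi_{j+1}/\phi_j)^2$. By Lemma 5(iii), Step 2 applies in round $j$.

A class of $(j+1)$-couples occupies the positions of those stayers in one class whose $i$th member has a given $(j+1)$-label. Because of the dummies, this holds whether or not the stayers were matched. It is a thinning with probability $\phi_{j+1}/\phi_j$, which proves (6) for $j+1$.

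*Step 4: The final drive.* The members of an $(r+1)$-couple have the same target. If both are real, they drive there as a platoon. We call all other real trucks *stranded*, including those outside the cubes. For each target, pair its stranded trucks by Property 2. One truck of each pair drives alone to the other, and they platoon to the target. A leftover truck drives alone.

A truck joins a platoon in round $j\ge1$ on at most one half of its trip, because the bits of the two halves are complementary. Including the two final drives, it joins at most $r+2=M$ platoons.

*Step 5: The loss.* By (6), a cube contains $O(\nu h^4)$ couples per round in expectation. Each unmatched mover or stayer accounts for $O(1)$ dummies and stranded trucks. The total number $F$ of dummies and stranded trucks therefore satisfies
$$\mathbb EF=O\Big(\nu\omega+\sum_hh^{-3}\cdot\nu h^4\cdot\frac{G\omega}h\Big)=O(\nu\omega\log^2\nu).$$
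By the Cauchy–Schwarz inequality, Step 4 loses $O(\sqrt{F/\omega}+1/\omega)$. This has expectation $O(\sqrt\nu\log\nu)$.

A move in round $0$ has length $O(Gs_0)=O(G\varepsilon/h)$. A move in round $j\ge1$ has slope
$$\frac{q'x'-qx}{x'-x}=q+O(w_j/s_j),$$
by (5). The line to the target of either member has slope $q+O(\phi_j)$. By (4) and Lemma 5(ii), the detour is again $O(G\varepsilon/h)$. The expected total of these contributions is
$$O\Big(\sum_hh^{-3}\cdot\nu h^4\cdot\frac{G\varepsilon}h\Big)=O(\Lambda\log^2\nu).$$

A real truck that moves with a dummy in fact drives alone. There are $O(F)$ such moves, each of length $O(G\omega)$. They add $O(\nu\omega^2\log^3\nu)=O(\Lambda\log^3\nu)$ in expectation.

The expected loss is thus $O(\nu^{\gamma_M}\log^3\nu)$, and Lemma 4 completes the proof. □

### 5.4 Time windows

**Proof of Theorem 3.** Only the upper bounds need an argument. Fix a small power of two $\eta$. In Lemma 4, use only squares of side at most $\eta$, and also divide the trips by earliest departure time into intervals of length $\eta$. Then $c\le\max(5,1/\eta)$ and $\nu\le n\ell^4$, and there are still $O(\ell^{-2})$ corridors of side $\ell$. The loss bounds change only by constant factors.

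Start each corridor at the end of its departure interval, and start each round when the previous one is complete. In corridor units, the long drives to and from $x=0$ take time at most $c+O(1)$ each. All other rounds together take time $O(1)$. These constants do not depend on $c$: the other moves stay within a unit square, have length at most two along $x=0$, or have the geometrically growing lengths $O(s)$ of Section 5.2. For $M=1$, the total time is also at most $2c+O(1)$.

Every direct trip takes time at least $2c-\sqrt2$. In the original units, each truck is therefore delayed by $O(\eta)$, with a constant independent of $\eta$. This is at most $f$ for small $\eta$. □

## 6 Plans with 3-truck platoons

With $N=3$, a pair can pick up a third truck at its origin without leaving any truck alone. We use this to build convoys that collect and deliver trucks along narrow tubes.

**Proof of Theorem 2(c).** *Step 1: Coordinates.* Extend each trip to a chord of the square, from $a$ to $b$. We treat the twelve ordered pairs of sides containing $a$ and $b$ as separate families. After applying a symmetry of the square, write
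$$a=(0,U),\ b=(1,V)\qquad\text{or}\qquad a=(0,\sqrt U),\ b=(\sqrt V,0)$$
for opposite and adjacent sides, respectively. Put $P_t(U,V)=(1-t)a+tb$, and write the origin and destination as $P_t$ and $P_{t'}$, where $t<t'$. The two Jacobians are $t'-t$ and $(t'-t)/4$. Within a family, $(U,V)$ is therefore uniform on $[0,1]^2$ and independent of $(t,t')$, which has density $6(t'-t)$.

*Step 2: Cells.* Choose a power of two $w$ with $C\log n\le nw^2<4C\log n$, for a large constant $C$. The *slabs* are the parameter intervals $[s,2s]$ and $[1-2s,1-s]$, for $s=w,2w,4w,\dots,1/4$. For $[s,2s]$, divide the $(U,V)$-square into dyadic rectangles of size $w\times(w/s)$. For $[1-2s,1-s]$, use size $(w/s)\times w$. A *cell* is a slab together with one of its rectangles.

A truck *uses* a cell if $(U,V)$ lies in the rectangle and $[t,t']$ meets the slab. It *crosses* the cell if, in addition, $[t,t']$ contains the slab. Both events have probability $\Theta(s\cdot w^2/s)=\Theta(w^2)$, and there are $O(w^{-2})$ cells.

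By Chernoff's bound, with probability at least $1-1/n$, every cell is crossed by at least two trucks and used by $O(\log n)$ trucks. If this event fails, all trucks drive alone, which adds $O(1)$ to the expected loss.

*Step 3: Routes.* Let $\theta$ be an endpoint of a slab. For given $(U,V)$, take the smallest dyadic rectangle that contains the rectangles of $(U,V)$ in the slabs adjacent to $\theta$. The *portal* of $(U,V)$ at $\theta$ is the image of the center of this rectangle under $P_\theta$. At $\theta=1/2$, the rectangle has size $4w\times4w$. At other common endpoints, it is the larger of two nested rectangles. All users of a cell therefore have the same entry portal and the same exit portal.

The convoy of a cell drives from its entry portal to its exit portal. On the way, it visits those origins and destinations of its users whose parameters lie in the slab, in order of the parameter. We call these points and the two portals its *stops*.

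Each truck follows the convoys of the cells it uses, from its origin to its destination. If $t<w$, it first drives alone to its portal at $w$. If $t'>1-w$, it drives alone from its last portal. A truck that meets no slab drives directly.

Every convoy segment carries at least two trucks, which we divide into platoons of sizes two and three. The parameter increases along all routes, so the plan can be scheduled in that order.

*Step 4: The loss.* For a given truck, put $\ell=|b-a|\ge\max(\sqrt U,\sqrt V)$ and
$$\delta=C'w\big((U+w)^{-1/2}+(V+w)^{-1/2}\big).$$
On an interval of length $\lambda$ that contains $U$, the square root varies by $O(\lambda/\sqrt{U+\lambda})$. On $[s,2s]$, the coefficient of $b$ in $P_t$ is at most $2s$, and symmetrically for $a$ on $[1-2s,1-s]$. For a large constant $C'$, every stop with parameter $\theta$ on the truck's route is therefore within distance $\delta$ of its own point $P_\theta(U,V)$. Direct integration gives
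$$\mathbb E\delta=O(w),\qquad\mathbb E(\delta^2/\ell)=O(w^2\log n),$$
and we also have $\delta\ge w$.

A truck drives a leg alone only if $t<w$ or $t'>1-w$. This has probability $O(w)$, independently of $(U,V)$, and the leg has length $O(\delta)$. These legs contribute $O(nw^2)=O(\log n)$ to the expected loss.

Consider a segment between consecutive stops whose parameters differ by $\Delta$. It equals $\Delta(b-a)+v$, where $|v|\le2\delta$. Its length exceeds its projection on the truck's direction by
$$O\Big(\min\Big(\delta,\frac{\delta^2}{\ell\Delta}\Big)\Big)=O\Big(\frac{\delta^2}{\ell(\Delta+w)}\Big).$$
The detour of a truck is the sum of such excesses along its route.

Condition on all families, all values $(U,V)$, and the slabs or end intervals that contain each $t$ and $t'$. This determines the event of Step 2. In a slab of length $s$, the parameter of an origin or destination has conditional density $O(1/s)$, and any two such parameters have joint density $O(1/s^2)$. For any two stops of a cell, it follows that
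$$\mathbb E\frac1{\Delta+w}=O\Big(\frac{\log n}s\Big).$$
A cell has $O(\log^2n)$ pairs of stops. It therefore adds $O(\delta^2\log^3n/(\ell s))$ to the conditional expected detour of each user.

A truck meets the slab with probability $O(s)$, independently of $(U,V)$. Each slab thus contributes $O(nw^2\log^4n)=O(\log^5n)$. There are $O(\log n)$ slabs. □

## 7 Concluding remarks

For uniform random trips on the Euclidean plane, we determined the exponent of the loss of 2-truck platoons for every limit on the number of platoons per trip. In this model, the experimental finding of Bhoopalam et al. (2020) holds to first order: a single pair per trip obtains all but a fraction $\Theta(n^{-1/4})$ of the ideal savings. Each further platoon per trip roughly halves the distance between the exponent and $1/2$. Parity prevents pairs from doing better, whereas 3-truck platoons reach a polylogarithmic loss when there are no deadlines and no limit on $M$.

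Several questions remain. For $2\le M<\infty$, our bounds differ by a factor $n^{o(1)}$. We have not determined the exponents for $(3,M)$ with $2\le M<\infty$, the exact order for $(3,\infty)$, or whether Theorem 2(c) holds with time windows. Our results are also asymptotic and assume free movement in the plane. It would be valuable to know which road networks show the same behavior.

## A Proofs of Lemmas 5 and 6

**Proof of Lemma 5.** We first ignore rounding and take $\omega=\sqrt\varepsilon$.

For $h=\sqrt\varepsilon$, let all the numbers equal $\sqrt\varepsilon$. Conditions (i) and (ii) hold, and the expressions in (iii) equal $\kappa\ge1$.

For $h=1$, take $s_0=w_0=\varepsilon$ and, for $1\le j\le r+1$,
$$s_j=\Lambda^{2^{j-r-1}-1},\qquad w_j=\sqrt{\varepsilon s_j},\qquad\phi_j=\sqrt{\varepsilon/s_j}.$$
Then $s_1=\kappa^2\varepsilon$, $s_{j+1}=\Lambda s_j^2$, and $s_{r+1}=1$. For $1\le j\le r$, we have $\varepsilon\le s_j\le\Lambda^{-1/2}\le\sqrt\varepsilon$. This gives (i) and (ii). The expressions in (iii) equal $\kappa\phi_1=1$ and $\Lambda s_j^2/s_{j+1}=1$.

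If we bound the two terms in (ii) separately, every condition is linear in the logarithms of $h$ and of the chosen numbers. Linear interpolation of these logarithms therefore covers all intermediate $h$. Rounding down to powers of two preserves (i) and changes (ii) and (iii) by constant factors. □

**Proof of Lemma 6.** We use the following theorem of Leighton and Shor (1989); see also García Trillos and Slepčev (2014). Except with probability $O(1/m)$, a sample of $m^2$ independent uniform points in the unit square can be matched perfectly to the cell centers of the $m\times m$ grid, with all distances $O((\log m)^{3/4}/m)$.

If $a\le3G$, the empty matching suffices. Otherwise, shift $\mathcal P$ cyclically by $2G$ in the first coordinate, which preserves its distribution. Put $m=\lfloor a\sqrt\mu-\log\nu\rfloor$. When the constant in $G$ is large, we have $m\ge a\sqrt\mu/2$.

By Chernoff's bound, each process has at least $m^2$ points except with probability $O(1/\nu)$. Select $m^2$ points at random from each process, match both selections to the grid, and compose the matchings. Except with probability $O(1/m)$, this gives $m^2$ pairs at distance $O(\log\nu/\sqrt\mu)\le G$. In the exceptional case, use the empty matching.

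The expected number of pairs is at least $m^2-O(m)=\mu a^2-O(a\sqrt\mu\log\nu)$. Undo the shift and discard the pairs whose point of $\mathcal P$ wrapped around. In expectation, there are at most $2Ga\mu$ of these. The remaining pairs satisfy the stated inequalities, and the expected number of unmatched points is $O(Ga\mu)$. □
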